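# The Narrowest Part of a Simultaneous Confidence Band

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how narrow a simultaneous confidence band can be on a window of length $\delta$ whose position depends on the data. The model is Gaussian regression with known variance, the function lies in a Hölder-type wavelet ball of known regularity $s$ and known radius, and bands may be randomized. We find the minimax order for every $s>0$ and every $\delta$. It changes form at $s=1/2$ and at $s=1$, and on short windows it is smaller than the minimax rate at a single fixed point. For $\delta=0$, $s>1/2$ and a ball defined by a wavelet square function, we also find the exact constant. The window is drawn at random in such a way that the selection bias cancels the bias of a shrinkage estimator.

## 1 Introduction

Consider a band, that is, a collection of intervals $I(x)$, such that

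$$P_f\big(f(x)\in I(x),\ \forall x\in[A,B]\big)\ge\gamma\qquad\text{for all } f\in\mathcal F. \tag{1}$$

When the diameter $|I(x)|$ varies with $x$, there are two natural ways to summarize it:

- by its largest value, which is the precision guaranteed everywhere;
- by its smallest value, which is the precision reached somewhere.

The first criterion is well understood. For regularity $s$, its optimal order is $(\log n/n)^{s/(2s+1)}$ (Hall and Titterington, 1988). Adaptation to $s$ is studied by Tribouley (2004), Giné and Nickl (2010), Bull (2012) and Armstrong (2021). In Gaïffas (2007) and Patschkowski and Rohde (2019), the diameter follows the design or the local regularity. At a point fixed in advance, the optimal order is $n^{-s/(2s+1)}$ (see Low, 1997).

Tribouley (2004) uses both criteria. Her Theorem 3 bounds $\sup_x|I(x)|$ for regression and $\inf_x|I(x)|$ for densities, and her Theorem 4 bounds $\inf_x|I(x)|$. For her intervals the two have the same order. However, the lower bounds just quoted do not apply to the infimum, because the place where it is reached may be random. This leads us to the quantity

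$$|I|_\delta=\inf_J\ \sup_{x\in J}|I(x)|,\qquad 0\le\delta\le B-A,$$

where $J$ runs over the *windows*, that is, the closed subintervals of $[A,B]$ of length $\delta$. The two criteria correspond to $\delta=B-A$ and $\delta=0$. We know of no published solution of the minimax problem for $|I|_\delta$.

In this paper, we determine its minimax order for all $\delta$, in Gaussian regression with known regularity. Although the design and the class are homogeneous, the freedom to place the window improves the rate. For example, let $s>1$ and $\delta=(\log n/n)^{1/(2s+1)}$, the resolution of Tribouley's band. Then the diameter on a whole window can be divided by $\sqrt{\log n}$, for every $f$ in the class, which brings it below the pointwise rate. For $\delta=0$, $s>1/2$ and a slightly smaller class, we obtain the exact constant and a centred Gaussian limit.

In inference on selected means (Efron, 2011; Fuentes, Casella and Wells, 2018), the selection rule is given and its bias has to be corrected. In regression with a reject option (Denis, Hebiri and Zaoui, 2020), one selects the places where the noise is small. Here the noise is constant, and we design the rule so that its bias is useful. It inflates the empirical coefficients by a known factor, and dividing by this factor reduces their variance.

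Several ingredients come from elsewhere. Amplification of a Gaussian signal by post-selection is known in quantum optics (Fiurášek and Cerf, 2012). Eldan (2020) uses exponential tilts to trade entropy against covariance. Our truncation of the weights follows Chatterjee and Diaconis (2018), and the use of Gaussian priors on ellipsoids goes back to Pinsker (1980).

Section 2 gives the model and the assumptions. Section 3 contains the construction and the results. Auxiliary lemmas are in Section 4, and the main proofs are in Section 5.

## 2 Model and Assumptions

### 2.1 Model and notation

We observe

$$Y_i=f(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n,$$

where $\sigma$ is known and the $\epsilon_i$ are independent $N(0,1)$. We fix $0<A<B<1$ and $\gamma\in(0,1)$. A band may use auxiliary randomness. Its coverage event and $|I|_\delta$ are assumed measurable. We study

$$\mathcal D_n(\delta,\mathcal F)=\inf_{I\text{ satisfying (1)}}\ \sup_{f\in\mathcal F}E_f|I|_\delta ,$$

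which is nondecreasing in $\delta$.

Let $\phi,\psi$ be the Daubechies scaling function and wavelet supported in $[0,2N-1]$, with $N\ge3$. They are continuously differentiable and $\sum_k\phi(x-k)=1$ (Daubechies, 1992). Write $\psi_{l,k}=2^{l/2}\psi(2^l\cdot-k)$, define $\phi_{l,k}$ likewise, and put $P_lg=\sum_k(\int g\phi_{l,k})\phi_{l,k}$.

An index $(l,k)$ is *active* at $x$ if $k\le 2^lx<k+2N-1$. It is active on a set if it is active at one of its points. We put

$$L=\log n,\qquad \operatorname{Log}x=\log(e+x),\qquad m_l=1+\delta2^l,\qquad \ell_l=1+\log m_l .$$

At most $2Nm_l$ indices of level $l$ are active on a window. Let $\Psi(u)=P(|\epsilon_1|\le u)$ and $z_\gamma=\Psi^{-1}(\gamma)$.

All bounds are for $n$ large enough. This threshold and the constants in $\lesssim$ and $\asymp$ do not depend on $\delta$ or $f$.

### 2.2 Functional assumptions

Let $s,M>0$. We consider functions $f=\sum_k\alpha_{0,k}\phi_{0,k}+\sum_{l\ge0}\sum_k\beta_{l,k}\psi_{l,k}$ with $|\alpha_{0,k}|\le M$, in one of two classes.

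- **Class $\Sigma(s,M)$.** For all $l,k$, we have $|\beta_{l,k}|\le M2^{-l(s+1/2)}$.
- **Class $\mathcal Q(s,M)$.** For all $x\in\mathbb R$, we have $\sum_{(l,k)\text{ active at }x}2^{l(2s+1)}\beta_{l,k}^2\le M^2$.

**Comments**

- The first condition is Assumption $A_1$ of Tribouley (2004). It defines a Hölder–Zygmund ball when the wavelet is regular enough.
- The class $\mathcal Q(s,M)$ is contained in $\Sigma(s,M)$. For each $s'>s$, it contains $\Sigma(s',M')$ if $M'$ is small enough.

### 2.3 Empirical coefficients

Let $\bar f=f(i/n)$ on $((i-1)/n,i/n]$, and $\bar f=f$ outside $(0,1]$. Interpolating the partial sums of the $Y_i/n$ by independent Brownian bridges gives a process $dX=\bar f\,dx+\sigma n^{-1/2}dW$ on $[0,1]$. We set $\hat\alpha_{l,k}=\int\phi_{l,k}\,dX$ and $\hat\beta_{l,k}=\int\psi_{l,k}\,dX$.

Our estimators and priors use only indices that are active on $[A,B]$ and whose level satisfies

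$$2^l=n^{1/(2s+1)}L^{O(1)}. \tag{2}$$

The corresponding supports lie in $[0,1]$. For any such $j$, the $\hat\alpha_{j,k}$ and the $\hat\beta_{l,k}$, $l\geq j$, are therefore independent Gaussian variables of variance $\sigma^2/n$. Their means are the coefficients $\bar\alpha_{j,k},\bar\beta_{l,k}$ of $\bar f$.

## 3 Construction of the Confidence Band

### 3.1 Selection of a group of coefficients

Let $y_1,\dots,y_K$ be independent vectors with $y_k\sim N(\theta_k,\mathrm{Id}_d)$, and let $b_1,\dots,b_d\in(0,1]$. Draw an index $\hat k$ with probabilities proportional to

$$W_k=\exp\Big(\frac12\sum_i(1-b_i)y_{k,i}^2\Big). \tag{3}$$

**Proposition 1** *Put*

$$U^2=\max_k\sum_i\frac{1-b_i}{b_i^2}\,\theta_{k,i}^2,\qquad V=\sum_i\frac{1-b_i}{b_i}.$$

*For every $t>0$, the total variation distance between the law of $(b_iy_{\hat k,i}-\theta_{\hat k,i})_{i\le d}$ and $\bigotimes_iN(0,b_i)$ is at most*

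$$K^{-1/2}e^{(U+t)^2/4}+V/t^2 .$$

**Comment.** The law $N(b_iy_{k,i},b_i)$ is the posterior under the prior $N(0,b_i/(1-b_i))$, which is flat if $b_i=1$. The weight (3) is proportional to the inverse of the marginal likelihood. So when the bound is small, credible sets of fixed shape for the selected group have nearly their nominal frequentist coverage.

### 3.2 Confidence band for the function $f$

Choose levels $j\le j'$, factors $b_l\in(0,1]$ for $j\le l\le j'$, and a point $x_0$. Let $\Delta$ be the smallest multiple of $2^{-j}$ that is at least $\delta+2N2^{-j}$. The candidate windows are the intervals $x_0+k\Delta+[0,\delta]$, $k\in\mathbb Z$, that lie in $[A,B]$. Let $K$ be their number. Their sets of active indices at levels $j,\dots,j'$ are disjoint and are translates of one another.

Draw one candidate $\hat J$ with probability proportional to

$$\exp\Big(\frac n{2\sigma^2}\sum_{l=j}^{j'}(1-b_l)\sum_{k:\,(l,k)\text{ active on }J}\hat\beta_{l,k}^2\Big),$$

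and set

$$\tilde f=\sum_k\hat\alpha_{j,k}\phi_{j,k}+\sum_{l=j}^{j'}b_l\sum_k\hat\beta_{l,k}\psi_{l,k}. \tag{4}$$

This is the setting of Proposition 1, with coefficients multiplied by $\sqrt n/\sigma$ and with factor $1$ on the scaling coefficients. On $\hat J$ we use intervals of constant length centred at $\tilde f(x)$. Elsewhere we use the standard band of Lemma 2 below.

To state the results, put

$$h_0=\Big(\frac Ln\Big)^{\frac1{2s+1}},\qquad h_1=(nL)^{-\frac1{2s+1}},\qquad \delta_n=h_0\Big(\frac L{\log L}\Big)^{\frac{2s}{2s+1}},\qquad\lambda=\operatorname{Log}\frac{\delta}{h_1},$$

$$w_n=\begin{cases}(nL)^{-s/(2s+1)},&s<1/2,\\ (nL)^{-1/4}(\log L)^{3/4},&s=1/2,\\ n^{-s/(2s+1)}L^{-1/(4s+2)},&s>1/2,\end{cases}$$

$$v_n(\delta)=\begin{cases}\big(\delta\lambda^2/(nL)\big)^{s/(2s+2)},&s<1,\\ \big(\delta\lambda^2/(nL)\big)^{1/4}\min\{\lambda,\operatorname{Log}(\delta_n/\delta)\}^{3/4},&s=1,\\ w_n\,(\delta/h_0)^{1/(4s)}\sqrt{\operatorname{Log}(\delta/h_0)},&s>1,\end{cases}$$

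with $v_n(0)=0$, and

$$r_n(\delta)=\Big(\frac{\operatorname{Log}(\delta n^{1/(2s+1)})}{n}\Big)^{s/(2s+1)}.$$

**Theorem 1** *Let $s,M>0$. Uniformly in $\delta\in[0,B-A]$,*

$$\mathcal D_n(\delta,\Sigma(s,M))\asymp\begin{cases}w_n+v_n(\delta),&\delta\le\delta_n,\\ r_n(\delta),&\delta\ge\delta_n.\end{cases}$$

*This order is attained by a band whose largest diameter is $O(h_0^s)$.*

**Comments**

- On a window fixed in advance, the optimal order is $r_n(\delta)$ for all $\delta$ (see Section 5.2.3). Choosing the window therefore improves the order exactly when $\delta=o(\delta_n)$.
- The minimax order of $\inf_x|I(x)|$ is $w_n$. For $s>1/2$, it is the classical diameter $h_0^s$ divided by $\sqrt{\log n}$.
- For $\delta=h_0$, the ratio $\mathcal D_n/h_0^s$ has order $(\log L/L)^{s/(s+1)}$ if $s<1$, order $L^{-1/2}(\log L)^{5/4}$ if $s=1$, and order $L^{-1/2}$ if $s>1$. In each case $\mathcal D_n=o(n^{-s/(2s+1)})$.

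For the exact constant, define

$$R^2=\frac{2L}{2s+1},\qquad t_l=\frac{M\sqrt n\,2^{-l(s+1/2)}}{\sigma R},\qquad b(t)=\frac{2t}{t+\sqrt{t^2+4}},$$

$$\varsigma_n^2=\frac{\sigma^2}n\min_{x\in\mathbb R}\sum_{l\ge0}b(t_l)\sum_k\psi_{l,k}(x)^2 .$$

**Theorem 2** *Let $s>1/2$ and $M>0$. Then $\varsigma_n\asymp w_n$ and*

$$\mathcal D_n(0,\mathcal Q(s,M))=(2z_\gamma+o(1))\,\varsigma_n .$$

*Moreover, the construction above can be tuned so that, with $\hat J=\{\hat x\}$, the ratio $(\tilde f(\hat x)-f(\hat x))/\varsigma_n$ converges in law to $N(0,1)$, uniformly in $f\in\mathcal Q(s,M)$.*

**Comments**

- Tribouley (2004) distinguishes the search for an exact level from the search for a minimal length. The interval at $\hat x$ achieves both asymptotically, with no allowance for bias.
- We do not obtain the exact constant for $\Sigma(s,M)$. Adaptation to $s$ and the density model are not treated.

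## 4 Preliminaries

### 4.1 Wavelets and discretization

**Lemma 1** *There is an integer $q$ such that $\sum_{l=j}^{j+q-1}\sum_k\psi_{l,k}(x)^2\ge2^j$ for all $j$ and $x$.*

**Proof.** The sum equals $\sum_k\phi_{j+q,k}(x)^2-\sum_k\phi_{j,k}(x)^2$. Since $\sum_k\phi(x-k)=1$, the Cauchy–Schwarz inequality bounds the first term below by $2^{j+q}/(2N)$. The second is at most $2N\|\phi\|_\infty^22^j$. ∎

**Lemma 2** *For $f\in\Sigma(s,M)$ and levels satisfying (2), there is $c>0$ such that*

$$|\bar\beta_{l,k}-\beta_{l,k}|\le n^{-c}2^{-l(s+1/2)},\qquad\|f-P_l\bar f\|_\infty\lesssim2^{-ls}.$$

*There is a band of diameter $O(h_0^s)$, called the standard band, with coverage at least $1-1/n$ on $\Sigma(s,M)$.*

**Proof.** We have $\|\bar f-f\|_\infty\lesssim\sum_l2^{-ls}\min(1,2^l/n)\lesssim n^{-\min(s,1/2)}$, and $\min(s,1/2)>s/(2s+1)$. Both bounds follow, since $\|\psi_{l,k}\|_1\lesssim2^{-l/2}$ and the $P_l$ are uniformly bounded on $L^\infty$.

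Now take $2^{-j}\asymp h_0$. With probability at least $1-1/n$, all the errors $|\hat\alpha_{j,k}-\bar\alpha_{j,k}|$ are at most $2\sigma\sqrt{L/n}$. On this event $\sum_k\hat\alpha_{j,k}\phi_{j,k}$ is within $O(h_0^s)$ of $f$ on $[A,B]$. ∎

The next lemma allows us to prove lower bounds in a sequence model.

**Lemma 3** *Let $f=\sum_{(l,k)\in\Lambda}\beta_{l,k}\psi_{l,k}$, where $\Lambda$ is a given finite set with levels satisfying (2). There is $\varepsilon\le\sigma/\sqrt n$, with $\varepsilon\sim\sigma/\sqrt n$, such that the regression data can be simulated from independent observations $y_{l,k}\sim N(\theta_{l,k},1)$, where $\theta_{l,k}=\beta_{l,k}/\varepsilon$.*

**Proof.** Let $j'$ be the largest level. Then $\|f'\|_2\lesssim2^{j'}\|f\|_2$, so

$$\sum_if(i/n)^2\le n\int f^2+2\int|ff'|\le(n+C2^{j'})\sum\beta_{l,k}^2 .$$

Take $\varepsilon^2=\sigma^2/(n+C2^{j'})$. The Gaussian vector $(\varepsilon\sum y_{l,k}\psi_{l,k}(i/n))_i$ has mean $(f(i/n))_i$ and covariance at most $\sigma^2\mathrm{Id}$. Add an independent Gaussian vector with the missing covariance. ∎

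### 4.2 A maximal inequality

**Lemma 4** *Let $G$ be a centred Gaussian process with $C^1$ paths, such that $\operatorname{Var}G(x)\le v^2$ and $\operatorname{Var}G'(x)\le4^lv^2$ for all $x$. Then $E\sup_J|G|\lesssim v\sqrt{\ell_l}$ for every window $J$.*

**Proof.** Cover $J$ by at most $m_l$ intervals $[x,x+2^{-l}]$. On each, $\sup|G|\le|G(x)|+\int_x^{x+2^{-l}}|G'|$. By the triangle inequality, the right side has sub-Gaussian norm $O(v)$. The usual bound for a maximum of sub-Gaussian variables gives the result. ∎

### 4.3 A general lower bound

Write $\mathcal D_n(\delta)=\mathcal D_n(\delta,\Sigma(s,M))$. This quantity is nondecreasing in $M$. It is also nondecreasing in $\sigma$, since noise can be added, and it is homogeneous of degree one in $(M,\sigma)$. Its order thus depends on neither parameter, and for Theorem 1 we take $\sigma=1$. Put

$$\tau_l=\sqrt n\,2^{-l(s+1/2)}.$$

**Lemma 5** *Let $\mathcal M=\{j,\dots,j+qD-1\}$, $D\geq1$, be a set of levels satisfying (2), and let $d=\sum_{l\in\mathcal M}m_l$. Suppose that $b_l\in(0,1/2]$ satisfy*

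$$\frac{m_l\tau_l^2}{b_l^2}\gtrsim\frac{L+d}D,\qquad\frac{\tau_l^2}{b_l}\gtrsim D\ell_l\qquad(l\in\mathcal M). \tag{5}$$

*Then $\mathcal D_n(\delta)^2\gtrsim\ell_j\,D\,\min_{l\in\mathcal M}2^lb_l/n$.*

**Proof.** We may take $M$ to be a large constant. Apply Lemma 3 to the indices active on $[A,B]$ with level in $\mathcal M$. As a prior, let the $\theta_{l,k}$ be independent, with law $N(0,b_l/(1-b_l))$ conditioned on $|\theta_{l,k}|\le M\tau_l$. Then $f\in\Sigma(s,M)$.

Given $y$, the $\theta_{l,k}$ are independent, with law $N(b_ly_{l,k},b_l)$ conditioned on the same interval. Call an index *saturated* if $|b_ly_{l,k}|>M\tau_l/2$.

*Step 1: every window has few saturated indices.* The map $u\mapsto Ee^{(u+\epsilon_1)^2/8}$ increases with $|u|$, and the unconditioned prior has variance at most $1$. Hence $Ee^{y_{l,k}^2/8}\le\sqrt2$. As the window moves, at most $n$ different sets of active indices occur. By the Markov inequality and a union bound, with probability at least $1-1/n$,

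$$\sum_{(l,k)\text{ active on }J}y_{l,k}^2\le16L+8Nd\qquad\text{for all windows }J. \tag{6}$$

Fix $y$ satisfying (6) and any window $J$. Let $\nu_l$ be the number of saturated indices of level $l$ that are active on $J$. By (5) and (6), $\sum_l\nu_l/m_l\le CD/M^2$, with $C$ independent of $M$.

*Step 2: every window has many uncertain points.* A given index of level $l$ is active at a uniform point of $J$ with probability at most $4N/m_l$. For $M$ large, the mean number of saturated indices active at this point is therefore at most $D/4$. So at least half of $J$ consists of points with fewer than $D/2$ saturated active indices. When $\delta=0$, this means that the single point of $J$ has this property.

Cut $\mathcal M$ into $D$ blocks of $q$ levels. At such a point $x$, at least $D/2$ blocks have no saturated active index. Lemma 1 gives

$$\varepsilon^2\sum_{(l,k)\text{ unsaturated}}b_l\psi_{l,k}(x)^2\ge v^2:=2^{-q-1}\varepsilon^2D\min_{l\in\mathcal M}2^lb_l .$$

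Take a maximal $2N2^{-j}$-separated set $x_1,\dots,x_\kappa$ of these points. Then $\kappa\ge\max(1,\delta2^j/(8N))$, so $1+\log\kappa\gtrsim\ell_j$. No index is active at two of them.

*Step 3: posterior coverage.* Remove the conditioning from the posterior laws of the unsaturated indices active on $J$. By (5) and $m_l\le e^{\ell_l}$, the change in total variation is at most

$$\sum_l2Nm_le^{-M^2\tau_l^2/(8b_l)}\le2NqD\,e^{-(cM^2-1)D}\le\gamma/4$$

for $M$ large. After this change the $f(x_i)$ are independent. Each is the sum of a Gaussian variable of variance at least $v^2$ and an independent variable. They therefore all lie in prescribed intervals of length at most $2uv$ with probability at most $\Psi(u)^\kappa$.

Take $u=c'\sqrt{1+\log\kappa}$. Since $\Psi(\sqrt{1+\log\kappa})^\kappa\to0$ as $\kappa\to\infty$, a small $c'$ makes $\Psi(u)^\kappa\le\gamma/4$ for all $\kappa\ge1$.

This holds for every $J$. Thus, for some $c''>0$, the posterior coverage is at most $\gamma/2$ whenever (6) holds and $|I|_\delta<c''v\sqrt{\ell_j}$. Integrating (1) against the prior gives

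$$P\big(|I|_\delta\ge c''v\sqrt{\ell_j}\big)\ge\gamma/2-1/n .\qquad∎$$

### 4.4 The relevant levels

Assume $\delta\le\delta_n$, and put

$$g_l=\tau_l\sqrt{m_l/L},\qquad p_l=\frac{\tau_l^2}{\ell_lg_l},\qquad e_l=\frac{2^lg_l}n .$$

Here $g_l$ is the order of the shrinkage that level $l$ alone could afford, and $e_l$ is the resulting variance. We have

$$\frac{m_l\tau_l^2}{g_l^2}=L,\qquad\frac{m_l}{g_l}=\frac L{\ell_lp_l},\qquad2^{-2ls}=p_l\ell_le_l . \tag{7}$$

The ratios $g_{l+1}/g_l$ and $p_{l+1}/p_l$ are bounded away from zero, and are at most $2^{-s}$ and $2^{-1/2}$ respectively. Let $j_0$ be the first level with $g_l\le1$, and $j_1$ the first level $l\ge j_0$ with $p_l\le1$.

Split $\{j_0,\dots,j_1\}$ into two ranges, $\mathcal L_-=\{l:\delta2^l\le1\}$ and $\mathcal L_+=\{l:\delta2^l>1\}$. Then

$$e_l\asymp(nL)^{-1/2}2^{l(1/2-s)}\ \text{ on }\mathcal L_-,\qquad e_l\asymp\Big(\frac\delta{nL}\Big)^{1/2}2^{l(1-s)}\ \text{ on }\mathcal L_+ . \tag{8}$$

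Call a range *decreasing*, *flat* or *increasing* according to its geometric sequence in (8). If the range is $\{a,\dots,a'\}$, define $\Omega_\pm^2$ in these three cases as

$$\ell_ae_a,\qquad\ell_{a'}e_{a'}(a'-a+1)^{3/2},\qquad\ell_{a'}e_{a'}$$

respectively. For an empty range, put $\Omega_\pm=0$. Since $|\ell_l-\ell_{l'}|\le|l-l'|$, we have

$$\ell_le_l\lesssim\Omega_\pm^2\qquad(l\in\mathcal L_\pm). \tag{9}$$

**Lemma 6** *The levels $j_0,j_1$ satisfy (2), and $g_{j_0}\asymp p_{j_1}\asymp1$. For $\delta=0$, we have $\Omega_-\asymp w_n$. For all $\delta\le\delta_n$,*

$$w_n+\Omega_-+\Omega_+\asymp w_n+v_n(\delta).$$

**Proof.** Clearly $g_{j_0}\asymp1$. By geometric decay, this relation determines $j_0$ up to $O(1)$. Substitution gives

$$2^{j_0}\asymp h_0^{-1}(1\vee\delta/h_0)^{1/(2s)},\qquad m_{j_0}\asymp(1\vee\delta/h_0)^{(2s+1)/(2s)}\lesssim L/\log L .$$

By (7), $p_{j_0}\asymp L/(m_{j_0}\ell_{j_0})\gtrsim1$, and so $p_{j_1}\asymp1$. This determines $j_1$ in the same way. We get $2^{-j_1}\asymp h_1$ for $\delta\le h_1$, while for $\delta\ge h_1$,

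$$2^{-j_1}\asymp\Big(\frac{\delta\lambda^2}{nL}\Big)^{\frac1{2s+2}},\qquad\delta2^{j_1}\asymp\Big(\frac{(\delta/h_1)^{2s+1}}{\lambda^2}\Big)^{\frac1{2s+2}},\qquad\ell_{j_1}\asymp\lambda .$$

In all cases $h_1\lesssim2^{-l}\lesssim h_0$ for $j_0\le l\le j_1$, and both ends are reached when $\delta=0$. By (8), $\Omega_-\lesssim w_n$, with $\Omega_-\asymp w_n$ for $\delta=0$.

It remains to compare $\Omega_+$ with $v_n(\delta)$. Choose $C$ so large that $\delta\ge Ch_1$ implies $j_1\in\mathcal L_+$. If $\delta\le Ch_1$, then $\mathcal L_+$ has $O(1)$ levels, so $\Omega_+\lesssim h_1^s\lesssim w_n$. In this case also $v_n(\delta)\lesssim w_n$.

Now let $\delta\ge Ch_1$. The first level $a$ of $\mathcal L_+$ satisfies $2^{-a}\asymp\delta$ if $\delta\le h_0$, and $a=j_0+O(1)$ if $\delta\ge h_0$.

- If $s<1$, then $\Omega_+\asymp2^{-j_1s}\asymp v_n(\delta)$ by (7).
- If $s>1$ and $\delta\le h_0$, then $\Omega_+^2\asymp(nL)^{-1/2}\delta^{s-1/2}\lesssim w_n^2$, and $v_n(\delta)\lesssim w_n$.
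- If $s>1$ and $\delta\ge h_0$, then $\Omega_+^2\asymp\ell_{j_0}2^{j_0}/n\asymp v_n(\delta)^2$.
- If $s=1$ and $\delta\le h_0$, then $\#\mathcal L_+\asymp\lambda\lesssim\log L\lesssim\operatorname{Log}(\delta_n/\delta)$.
- If $s=1$ and $\delta\ge h_0$, then $\lambda\asymp\log L$ and $2^{j_1-j_0}\asymp(\delta_n/\delta)^{3/4}$. So $\#\mathcal L_+\asymp\operatorname{Log}(\delta_n/\delta)\lesssim\lambda$.

In the last two cases, (8) gives $\Omega_+\asymp v_n(\delta)$. ∎

## 5 Proofs

### 5.1 Proof of Proposition 1

Let $P$ be the joint law of $(y_1,\dots,y_K,\hat k)$, and let $S=\sum_kEW_k$. Then $K\le S<\infty$. Define a probability $Q$ by $dQ/dP=\sum_kW_k/S$.

Under $Q$, given $\hat k=k$, the density of $y_k$ is proportional to

$$W_k\,e^{-\|y_k-\theta_k\|^2/2}\ \propto\ \prod_i\exp\Big(-\frac{b_i}2\big(y_{k,i}-\theta_{k,i}/b_i\big)^2\Big).$$

Thus $b_iy_{\hat k,i}=\theta_{\hat k,i}+\sqrt{b_i}\,\zeta_i$, where $\zeta$ is a standard Gaussian vector under $Q$. It remains to bound the distance between $P$ and $Q$.

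Let $T=e^{(U+t)^2/2}$ and $W_k'=W_k1_{\{W_k\le T\}}$. Then $E\sum_kW_k'=S\,Q(W_{\hat k}\le T)$ and $\operatorname{Var}\sum_kW_k'\le TS$. Therefore

$$\|P-Q\|_{TV}=E\Big(1-\frac{\sum W_k}S\Big)_+\le E\Big(1-\frac{\sum W_k'}S\Big)_+\le Q(W_{\hat k}>T)+\sqrt{T/K}.$$

By the triangle inequality,

$$\sqrt{2\log W_{\hat k}}\le U+\Big(\sum_i\frac{1-b_i}{b_i}\zeta_i^2\Big)^{1/2}.$$

The Markov inequality then gives $Q(W_{\hat k}>T)\le V/t^2$. ∎

### 5.2 Proof of Theorem 1

#### 5.2.1 Upper bound for $\delta\le\delta_n$

On a flat range of $D'$ levels, put $u_l=1/D'$. On any other range, let $l^*$ be the endpoint used in the definition of $\Omega_\pm$, and put $u_l=e_l/e_{l^*}$. These weights decay geometrically away from $l^*$. In all cases $\sum_lu_l\lesssim1$.

Use the construction of Section 3.2 with $j=j_0$, $j'=j_1$, $x_0=A$ and

$$b_l=\min\big(1,\ C_0\,g_l/\sqrt{u_l}\big).$$

Here $\log K\asymp L$. Coordinates with factor $1$ contribute to neither $U$ nor $V$. By Lemma 2 and (7),

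$$U^2\lesssim\sum_l\frac{m_l\tau_l^2u_l}{C_0^2g_l^2}\lesssim\frac L{C_0^2},\qquad V\lesssim\sum_l\frac{m_l}{C_0g_l}\le\frac L{C_0}\sum_l\frac1{p_l}\lesssim\frac L{C_0}.$$

Take $t=\frac12\sqrt{\log K}$, and fix $C_0$ so large that $U\le t$ and $V/t^2\le(1-\gamma)/4$. By Proposition 1, up to $K^{-1/4}+(1-\gamma)/4$ in total variation, the error $\tilde f-P_{j_1+1}\bar f$ on $\hat J$ is a translate of the restriction to a fixed candidate window of

$$G=n^{-1/2}\Big(\sum_k\zeta_k\phi_{j_0,k}+\sum_{l=j_0}^{j_1}\sqrt{b_l}\sum_k\zeta_{l,k}\psi_{l,k}\Big),$$

where the $\zeta$'s are independent $N(0,1)$.

The term of level $l$ has variance $O(e_l/\sqrt{u_l})$, and its derivative has variance $O(4^le_l/\sqrt{u_l})$. We bound the expected supremum of each part of $G$ by Lemma 4.

- A flat range, treated as one process, contributes $O\big((\ell_{a'}e_{a'}D'^{3/2})^{1/2}\big)=O(\Omega_\pm)$.
- Any other range, treated level by level, contributes $O\big(\sum_l(\ell_le_{l^*})^{1/2}u_l^{1/4}\big)=O(\Omega_\pm)$.
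- The scaling part contributes $O\big((\ell_{j_0}e_{j_0})^{1/2}\big)$, since $g_{j_0}\asymp1$.

By Lemma 2 and (7), the remaining bias is $O(2^{-j_1s})=O\big((\ell_{j_1}e_{j_1})^{1/2}\big)$. Using (9) and the Markov inequality, we find $C$ such that

$$P_f\Big(\sup_{\hat J}|\tilde f-f|>C(\Omega_-+\Omega_+)\Big)\le\frac{1-\gamma}2 .$$

Together with the standard band outside $\hat J$, this gives (1). Lemma 6 yields $\mathcal D_n(\delta)\lesssim w_n+v_n(\delta)$.

#### 5.2.2 Lower bound for $\delta\le\delta_n$

We apply Lemma 5 to each nonempty range $\{a,\dots,a'\}$. Let $D'=a'-a+1$.

If the range is not flat, take $j=l^*$ and $D=1$. If it is flat, take $j=\lceil(a+a')/2\rceil$ and $D=\lceil D'/(4q)\rceil$. In the flat case $\ell_j\asymp\ell_{a'}$, and the levels of $\mathcal M$ lie between $a+(D'-1)/2$ and $a'-D'/4+q$. Hence $g_l\lesssim2^{-sD'/2}$ and $p_l\gtrsim2^{D'/8}$ on $\mathcal M$.

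In both cases, for $l\in\mathcal M$,

$$g_l\sqrt D\lesssim1,\qquad p_l\gtrsim D^{3/2},\qquad e_l\asymp e_j .$$

Also $d\le L\sum_{l\in\mathcal M}1/p_l\lesssim L$ by (7). Take $b_l=c\,g_l\sqrt D$, with $c$ small enough that $b_l\le1/2$. Then (5) follows from (7), and Lemma 5 gives

$$\mathcal D_n(\delta)^2\gtrsim\ell_jD^{3/2}e_j\asymp\Omega_\pm^2 .$$

The case $\delta=0$ shows that $\mathcal D_n(\delta)\ge\mathcal D_n(0)\gtrsim w_n$. Lemma 6 now gives the lower bound.

#### 5.2.3 The case $\delta\ge\delta_n$

Put $\xi=\delta n^{1/(2s+1)}$, and choose $j$ with $2^{-js}\asymp r_n(\delta)$. Then $\tau_j^2\asymp\ell_j\asymp\operatorname{Log}\xi$. On a fixed window, Lemmas 2 and 4 show that $\sum_k\hat\alpha_{j,k}\phi_{j,k}$ has expected uniform error $O(r_n(\delta))$. The Markov inequality and the standard band give the upper bound.

Since $\delta\ge\delta_n$, we have $m_j\tau_j^2\gtrsim\xi(\operatorname{Log}\xi)^{2s/(2s+1)}\gtrsim L$. So (5) holds with $D=1$ and $b_l=1/2$, and Lemma 5 gives $\mathcal D_n(\delta)^2\gtrsim\ell_j2^j/n\asymp r_n(\delta)^2$.

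In both regimes, the diameter of our band on its window is of order $\mathcal D_n(\delta)\le\mathcal D_n(B-A)\lesssim h_0^s$. This proves the last assertion of the theorem. ∎

If the window is fixed in advance, (6) needs no union bound, and $L$ can be replaced by a large constant in Lemma 5. The argument of this subsection then gives the order $r_n(\delta)$ for every $\delta$.

### 5.3 Proof of Theorem 2

The number $b(t)$ is the root in $(0,1)$ of

$$b^2=t^2(1-b). \tag{10}$$

It increases with $t$, while $b(t)/t$ decreases and is at most $1$. Choose $j_*$ with $2^{-j_*}\asymp h_0$. Then $t_l\asymp2^{-(l-j_*)(s+1/2)}$ and $2^{j_*}/n\asymp w_n^2$.

Uniformly in $x$, the contribution of level $l$ to the expression defining $\varsigma_n^2$ satisfies

$$\frac{\sigma^2}nb(t_l)\sum_k\psi_{l,k}(x)^2\lesssim w_n^2\,2^{-c|l-j_*|},\qquad c=\min(1,s-1/2). \tag{11}$$

The series is therefore continuous and periodic, so its minimum is attained. By (11) and Lemma 1, $\varsigma_n\asymp w_n$.

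#### 5.3.1 Upper bound

Since $s>1/2$, we can fix $\alpha$ with $1/(2s)<\alpha<1/(s+1/2)$. Take an integer $H$ with $2^H\asymp L^\alpha$, and let $\eta=1/\log L$. Use the construction of Section 3.2 with

$$\delta=0,\qquad j=j_*-H,\qquad j'=j_*+H,\qquad b_l=b((1+3\eta)t_l),$$

and with $x_0$ a minimizer in the definition of $\varsigma_n$.

By (10), the definition of $\mathcal Q(s,M)$ and Lemma 2,

$$U\le\frac{R}{(1+3\eta)M}\sup_x\Big(\sum_{\substack{(l,k)\text{ active at }x\\ j\le l\le j'}}2^{l(2s+1)}\bar\beta_{l,k}^2\Big)^{1/2}\le(1-2\eta)R .$$

Moreover $V\lesssim\sum_{l\le j'}1/t_l\lesssim L^{\alpha(s+1/2)}$, and $K\asymp2^j\ge e^{R^2/2}L^{-C}$. With $t=\eta R$, the bound of Proposition 1 is at most

$$L^{C/2}e^{-\eta R^2/4}+O\big(\eta^{-2}L^{\alpha(s+1/2)-1}\big)=o(1).$$

Thus $\tilde f(\hat x)-P_{j'+1}\bar f(\hat x)$ is within $o(1)$ in total variation of a centred Gaussian variable. All candidate points are congruent to $x_0$ modulo $2^{-j}$, so its variance is

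$$\frac{\sigma^2}n\Big(\sum_k\phi_{j,k}(x_0)^2+\sum_{l=j}^{j'}b_l\sum_k\psi_{l,k}(x_0)^2\Big)=(1+o(1))\,\varsigma_n^2 ,$$

by (11). The remaining bias is $O(2^{-j's})=O(w_nL^{1/2-\alpha s})=o(\varsigma_n)$.

All these bounds are uniform in $f$, which proves the Gaussian limit. We obtain (1) by using the interval $\tilde f(\hat x)\pm(z_\gamma+o(1))\varsigma_n$ at $\hat x$, with a suitable $o(1)$, and the standard band elsewhere.

#### 5.3.2 Lower bound

Now fix $\eta\in(0,1/4)$ and a large integer $H$. Constants may depend on both. Apply Lemma 3 to the indices active on $[A,B]$ with $|l-j_*|\le H$. Put

$$b_l=b((1-\eta)t_l),\qquad\|\theta\|_x^2=\sum_{(l,k)\text{ active at }x}\frac{\theta_{l,k}^2}{t_l^2},\qquad\mathcal C=\Big\{\theta:\ \sup_{x\in\mathbb R}\|\theta\|_x\le R\Big\}.$$

The prior is $\bigotimes N(0,b_l/(1-b_l))$ conditioned on $\mathcal C$. It is carried by $\mathcal Q(s,M)$. Given $y$, we can write $\theta_{l,k}=\mu_{l,k}+\sqrt{b_l}\,\zeta_{l,k}$, where $\mu_{l,k}=b_ly_{l,k}$ and $\zeta$ is a standard Gaussian vector conditioned on $\theta\in\mathcal C$. We show that this conditioning is negligible near each point.

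*Step 1: $\mu$ lies well inside $\mathcal C$.* Consider the event

$$\mathcal E=\Big\{\sup_x\sum_{(l,k)\text{ active at }x}(1-b_l)y_{l,k}^2\le(1+\eta)^2R^2\Big\}.$$

Under the unconditioned prior, each sum is a $\chi^2$ variable with a bounded number of degrees of freedom. There are $O(2^{j_*})=O(e^{R^2/2})$ different sums, so $P(\mathcal E)\to1$.

The Gaussian correlation inequality (Royen, 2014) states that two closed, convex, origin-symmetric sets are nonnegatively correlated under any centred Gaussian law on a Euclidean space. We apply it to $\mathcal E$ and $\{\theta\in\mathcal C\}$, as sets of pairs $(\theta,y)$. It shows that $P(\mathcal E)\to1$ under the conditioned prior as well. On $\mathcal E$, equation (10) gives

$$\sup_x\|\mu\|_x\le(1-\eta^2)R .$$

*Step 2: the posterior is locally Gaussian.* Fix $y\in\mathcal E$. Partition the line into intervals of length $2N2^{H-j_*}$, and group the indices into *cells* according to the interval that contains $k2^{-l}$. Cells have bounded size, and the indices active at any point lie in at most two adjacent cells.

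Call a cell *quiet* if the sum of $b_l\zeta_{l,k}^2/t_l^2$ over it is at most $(\eta^2R/2)^2$. By Step 1, the constraint $\|\theta\|_x\le R$ holds whenever the cells it involves are quiet. Under the unconditioned law of $\zeta$, the cells are independent, and each fails to be quiet with probability at most some $\varrho=o(1)$.

Take a run of $r$ consecutive cells. Condition the posterior on all other cells, and suppose that the cells adjacent to the run are quiet. The run is then a standard Gaussian vector conditioned on a set that contains the event that all its cells are quiet. So the probability that none of them is quiet is at most $(\varrho/(1-\varrho))^r$.

A cell that is not quiet belongs to a maximal run of such cells, and at most $r$ runs of length $r$ contain it. Its posterior probability of not being quiet is therefore at most

$$\sum_{r\ge1}r\Big(\frac\varrho{1-\varrho}\Big)^r=o(1).$$

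Now take the one or two cells that contain the indices active at $x$. Their neighbours are quiet with posterior probability $1-o(1)$. In that case, given all other cells, their law is standard Gaussian conditioned on a set of probability at least $1-2\varrho$.

It follows that, uniformly in $y\in\mathcal E$ and $x\in[A,B]$, the posterior law of $f(x)$ is within $o(1)$ in total variation of a Gaussian law with variance

$$\varepsilon^2\sum_{|l-j_*|\le H}b_l\sum_k\psi_{l,k}(x)^2\ge(1-2\eta)\varsigma_n^2 .$$

The inequality follows from $b_l\ge(1-\eta)b(t_l)$ and (11), when $H$ is large enough in terms of $\eta$.

*Step 3: conclusion.* Put $\varsigma=\sqrt{1-2\eta}\,\varsigma_n$. On $\mathcal E$, the posterior coverage of a band is at most $\Psi(|I(x)|/(2\varsigma))+o(1)$ for every $x\in[A,B]$. Take the infimum over $x$ and integrate. Since $\Psi$ is concave on $[0,\infty)$, condition (1) gives

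$$\gamma\le E\,\Psi\Big(\frac{|I|_0}{2\varsigma}\Big)+o(1)\le\Psi\Big(\frac{\sup_fE_f|I|_0}{2\varsigma}\Big)+o(1),$$

where the $o(1)$ does not depend on the band. Hence

$$\liminf_n\ \mathcal D_n(0,\mathcal Q(s,M))/\varsigma_n\ge2z_\gamma\sqrt{1-2\eta}.$$

Letting $\eta\to0$ completes the proof. ∎
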